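\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\QG{\mathbb{Q}\Gamma_m}
\def\Herm{{_qS(m)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rtr}{Retr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short proof of the distribution formulae for a quaternion central Wishart matrix
\thanks{{\bf Keywords.} Zonal polynomial, quaternion Wishart matrix, extreme eigenvalues, integration by parts.
{\bf Mathematics Subject Classification.} 62H10, 60B20, 33C70.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W\sim\Q W_m(n,\Sigma)$ with $n\ge m$, and let $\Sigma$ and $\Delta$ be positive definite. We give a short proof of the formulae of Li and Xue for $P(W<\Delta)$ and $P(W>\Delta)$, starting from the definition of zonal polynomials as eigenfunctions. The coefficients of both series are found by differentiation, and no zonal polynomial is ever integrated. The finite series for $P(W>\Delta)$ comes from an integration by parts.
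\end{abstract}

\section{INTRODUCTION}

Zonal polynomial series for the extreme eigenvalues of a real Wishart matrix go back to Constantine \cite{con} and Khatri \cite{kha}; see \cite[\S 9.7]{muir}. Li and Xue \cite[Theorem 5.1]{lx} treated a quaternion central Wishart matrix $W\sim\Q W_m(n,\Sigma)$ with $n\ge m$ and $\Sigma>0$. For every $\Delta>0$ they expressed $P(W<\Delta)$ by a confluent hypergeometric function and $P(W>\Delta)$ by a truncated exponential series. Their proof follows the real case and rests on five identities for the zonal polynomials $C_\kappa$: the mean value property over the unitary group, the Laplace transforms of $C_\kappa(X)$ and of $C_\kappa(X^{-1})$, the beta integral of $C_\kappa$, and the binomial theorem. D\'\i az-Garc\'\i a \cite{dg} treats the real, complex and quaternion cases together, starting from integral identities which Gross and Richards \cite{gr} obtained by representation theory. The eigenvalue formulae were extended to $\beta$-Wishart matrices in \cite{dekv,ek} by means of the theory of Jack polynomials.

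Here we prove the theorem of Li and Xue without those five identities, and without Haar measure or representation theory. Let $q_\kappa$ be the product of leading principal minors attached to a partition $\kappa$ of $k$. We show directly from the definition that the coefficient of $C_\kappa/k!$ in an invariant power series $F$ is $(q_\kappa(\partial)F)(0)$. For $P(W<\Delta)$ this derivative is an elementary beta integral. For $P(W>\Delta)$ it either vanishes, or integration by parts turns it into $q_\kappa(I)=1$.

The tools have classical sources. Richards \cite{ric} found zonal coefficients in the real case with the operator $C_\kappa(\partial)$. Since $C_\kappa$ is proportional to the unitary average of $q_\kappa$ \cite{gr}, our coefficient rule is a form of his orthogonality relation and of the spherical Taylor formula in \cite[Chapters XI, XII]{fk}. The operator in Lemma \ref{op} is, up to a first order term, the Laplace--Beltrami operator of James \cite{jam}. Lemma \ref{gamma} is a case of Gindikin's gamma and beta integrals, and Lemma \ref{parts} is equivalent to a known identity of Cayley type; see \cite[Chapter VII]{fk} and \cite{css}. Our contribution is the direct proof of the coefficient rule and the route from it to the two distributions. All the facts just named that enter the argument are proved below, as is the Wishart density.

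In \S 2 we fix the notation and evaluate two integrals. The coefficient rule is proved in \S 3 and applied to the two series in \S 4. The distributions are deduced in \S 5.

\section{PRELIMINARY}

Let $\Q$ be the algebra of quaternions, $A^H$ the conjugate transpose of $A$, and $\Herm$ the real vector space of Hermitian $m\times m$ matrices over $\Q$. Write $\Rtr A$ for the real part of the trace, $\etr(A)=\exp(\Rtr A)$, and $|X|$ for the product of the eigenvalues of $X\in\Herm$. Triangular matrices always have positive real diagonal entries. Throughout,
$$p=2m-1.$$

We use standard quaternion linear algebra (see \cite{asl,zh}): the spectral, singular value and Cholesky decompositions, the monotonicity of ordered eigenvalues, and the rules $\Rtr(AB)=\Rtr(BA)$, $|GXG^H|=|GG^H||X|$, and $|TT^H|=\prod t_{ii}^2$ for triangular $T$. A function $f$ on $\Herm$ is \emph{invariant} if $f(VXV^H)=f(X)$ for all unitary $V$. The invariant polynomials are exactly the symmetric polynomials in the eigenvalues: restrict to diagonal matrices in one direction, and use the power sums $\tr X^j$ in the other.

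Let $(dX)$ be Lebesgue measure in the diagonal entries and the real components of the entries above the diagonal. For invertible $G$,
\begin{equation}\label{jac}
Y=GXG^H\quad\Longrightarrow\quad(dY)=|GG^H|^{p}(dX).
\end{equation}
Indeed, a unitary $G$ preserves the inner product $\Rtr(XY)$, and a positive diagonal $G$ has Jacobian $\prod_ig_{ii}^2\prod_{i<j}(g_{ii}g_{jj})^4$.

Let $X_{[j]}$ be the upper left $j\times j$ block of $X$. For $X>0$ and $s\in\R^m$ put
$$q_s(X)=|X_{[1]}|^{s_1-s_2}|X_{[2]}|^{s_2-s_3}\cdots|X|^{s_m}.$$
Thus $q_s(X)|X|^c=q_{s+c}(X)$, where $s+c=(s_1+c,\ldots,s_m+c)$. If $T$ is lower triangular, then $(TXT^H)_{[j]}=T_{[j]}X_{[j]}T_{[j]}^H$, so
\begin{equation}\label{tri}
q_s(TXT^H)=q_s(TT^H)\,q_s(X),\qquad q_s(TT^H)=\prod_{i=1}^mt_{ii}^{2s_i}.
\end{equation}

\begin{lemma}\label{gamma}
If $s_1,\ldots,s_m\ge0$, then
\begin{gather}
\gamma(s):=\int_{X>0}\etr(-X)q_s(X)(dX)=\pi^{m(m-1)}\prod_{i=1}^m\Gamma\big(s_i+p-2(i-1)\big),\label{gam}\\
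\int_{0<X<I}q_s(X)(dX)=\frac{\gamma(s)\gamma(0)}{\gamma(s+p)}.\label{bet}
\end{gather}
\end{lemma}

\begin{proof}
The substitution
\begin{equation}\label{schur}
X=\begin{pmatrix}x&v^H\\ v&X'+vv^H/x\end{pmatrix},\qquad x>0,\quad v\in\Q^{m-1},\quad X'>0,
\end{equation}
has Jacobian $1$. We have $\tr X=x+\|v\|^2/x+\tr X'$, and $q_s(X)=x^{s_1}q_{(s_2,\ldots,s_m)}(X')$ by (\ref{tri}). Integration over $v$ and then $x$ gives the factor $\pi^{2(m-1)}\Gamma(s_1+p)$, and (\ref{gam}) follows by induction on $m$.

Call the integral in (\ref{bet}) $B$. Writing $Y=TT^H$ with $T$ lower triangular, we get $\int_{0<X<Y}q_s(X)(dX)=Bq_{s+p}(Y)$ from (\ref{jac}) and (\ref{tri}). Multiply by $\etr(-Y)$ and integrate over $Y>0$, using $X$ and $Y-X$ as variables on the left. The result is $\gamma(s)\gamma(0)=B\gamma(s+p)$.
\end{proof}

Put $\QG(a)=\pi^{m(m-1)}\prod_{i=1}^m\Gamma(a-2(i-1))$, so that $\gamma(r,\ldots,r)=\QG(r+p)$. For $\Sigma>0$, the notation $W\sim\Q W_m(n,\Sigma)$ means that $W=N^HN$, where $N\in\Q^{n\times m}$ has density proportional to $\etr(-2\Sigma^{-1}N^HN)$. We recall the density of $W$, with the usual argument of Bartlett.

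\begin{lemma}\label{dens}
If $W\sim\Q W_m(n,\Sigma)$ and $n\ge m$, then $S=2\Sigma^{-1/2}W\Sigma^{-1/2}$ has density $\etr(-S)|S|^{2n-p}/\QG(2n)$ on $S>0$.
\end{lemma}

\begin{proof}
We have $S=A^HA$, where $A$ has density proportional to $\etr(-A^HA)$. Left multiplication by a unitary matrix depending only on the first column brings $A$ to the form
$\left(\begin{smallmatrix}\sqrt x&w^H\\0&A'\end{smallmatrix}\right)$.
Here $x,w,A'$ are independent, $x$ has density proportional to $x^{2n-1}e^{-x}$, and $w,A'$ are Gaussian like $A$. The coordinates (\ref{schur}) of $S$ are $x$, $v=\sqrt x\,w$ and $X'=(A')^HA'$. By induction on $m$ their joint density is proportional to
$$x^{2n-1}e^{-x}\cdot x^{-2(m-1)}e^{-\|v\|^2/x}\cdot\etr(-X')|X'|^{2n-p}=\etr(-S)|S|^{2n-p}.$$
The constant is given by (\ref{gam}).
\end{proof}

\section{ZONAL COEFFICIENTS FOR QUATERNION MATRIX}

All partitions have at most $m$ parts. For partitions $\kappa=(k_1,\ldots,k_m)$ and $\lambda=(l_1,\ldots,l_m)$ of $k$, write $\kappa\preceq\lambda$ if $k_1+\cdots+k_j\le l_1+\cdots+l_j$ for every $j$. Let $M_\kappa$ be the monomial symmetric polynomial in the eigenvalues $y_1,\ldots,y_m$ of $X\in\Herm$.

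\begin{definition}\label{zonal}
The zonal polynomials $C_\kappa(X)$, where $\kappa$ runs over the partitions of $k$, are specified by three conditions:
\begin{enumerate}
\item[\rm(i)] $C_\kappa$ is a real linear combination of the $M_\mu$ with $\mu\preceq\kappa$;
\item[\rm(ii)] $C_\kappa$ is an eigenfunction of
$\displaystyle L=\sum_iy_i^2\frac{\partial^2}{\partial y_i^2}+4\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\frac{\partial}{\partial y_i}$;
\item[\rm(iii)] $\sum_\kappa C_\kappa(X)=(\tr X)^k$.
\end{enumerate}
\end{definition}

These are the polynomials of \cite{lx}, that is, the normalized Jack polynomials with parameter $1/2$ \cite{sta}. In \cite{lx} condition (i) is worded with the lexicographic order, but the recurrence given there for the coefficients produces only terms with $\mu\preceq\kappa$. This standard reading is needed for uniqueness, since $(3,1,1,1)$ and $(2,2,2)$, for example, have the same eigenvalue.

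Let $e_{ij}$ be the matrix units. The matrices $e_{ii}$ and $(ue_{ij}+u^He_{ji})/\sqrt2$, where $i<j$ and $u$ runs over the four standard units of $\Q$, form an orthonormal basis $(E_\alpha)$ of $\Herm$ for $\Rtr(XY)$. Write $X=\sum x_\alpha E_\alpha$ and $\partial_\alpha=\partial/\partial x_\alpha$. For a real polynomial $f$, let $f(\partial)$ be the result of replacing each $x_\alpha$ by $\partial_\alpha$. Then
\begin{equation}\label{exp}
f(\partial)\etr(XA)=f(A)\etr(XA),\qquad A\in\Herm.
\end{equation}
The Fischer product $\langle f,g\rangle=(f(\partial)g)(0)$ is an inner product on polynomials, for which multiplication by $x_\alpha$ is adjoint to $\partial_\alpha$.

For a partition $\kappa$ of $k$, the function $q_\kappa$ is a homogeneous polynomial of degree $k$ with $q_\kappa(I)=1$. The adjoint of $X\mapsto UXU^H$ is $A\mapsto U^HAU$. Hence, for upper triangular $U$ and any polynomial $h$, the chain rule and (\ref{tri}) give
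\begin{equation}\label{cov}
q_\kappa(\partial)\big[h(UXU^H)\big]=\prod_{i=1}^mu_{ii}^{2k_i}\cdot\big(q_\kappa(\partial)h\big)(UXU^H).
\end{equation}

\begin{lemma}\label{op}
The operator $D=\sum_{\alpha,\beta}\Rtr(XE_\alpha XE_\beta)\,\partial_\alpha\partial_\beta$ is self-adjoint for the Fischer product. Every $C_\lambda$ is an eigenfunction of $D$, and
$$Dq_\kappa=\theta_\kappa q_\kappa,\qquad\theta_\kappa=\sum_{i=1}^mk_i(k_i+3-4i).$$
\end{lemma}

\begin{proof}
We have $D=\sum\Rtr(E_\sigma E_\alpha E_\tau E_\beta)\,x_\sigma x_\tau\partial_\alpha\partial_\beta$. Taking the adjoint exchanges the pairs $\{\sigma,\tau\}$ and $\{\alpha,\beta\}$. So does a cyclic shift inside $\Rtr$, and therefore $D$ is self-adjoint.

If $X=GG^H$, then
\begin{equation}\label{lap}
Df(X)=\sum_\sigma\frac{d^2}{dt^2}\Big|_{t=0}f\big(G(I+tE_\sigma)G^H\big).
\end{equation}
Indeed, the coefficient of $\partial_\alpha\partial_\beta f$ on the right is, by Parseval's identity,
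$$\sum_\sigma\Rtr(E_\sigma G^HE_\alpha G)\Rtr(E_\sigma G^HE_\beta G)=\Rtr(XE_\alpha XE_\beta).$$

For $f=q_\kappa$ take $G$ lower triangular and use (\ref{tri}). The value $q_\kappa(I+tE_\sigma)$ is $(1+t)^{k_i}$ if $E_\sigma=e_{ii}$, and is $(1-t^2/2)^{k_j}$ for each of the four $E_\sigma$ belonging to a pair $i<j$. So $q_\kappa$ is an eigenfunction with eigenvalue $\sum_ik_i(k_i-1)-4\sum_{i<j}k_j=\theta_\kappa$.

For $f=C_\lambda$, of degree $k$, take $G=V\diag(\sqrt{y_1},\ldots,\sqrt{y_m})$ with $V$ unitary and the $y_i$ positive and distinct. In (\ref{lap}) the direction $e_{ii}$ changes the eigenvalue $y_i$ to $(1+t)y_i$. Each of the four directions belonging to $i<j$ affects only a $2\times2$ block, and changes $y_i,y_j$ to $y_i+\varepsilon,y_j-\varepsilon$, where $\varepsilon=\frac{t^2y_iy_j}{2(y_i-y_j)}+O(t^4)$. Therefore
$$Df=\sum_iy_i^2\frac{\partial^2f}{\partial y_i^2}+4\sum_{i\ne j}\frac{y_iy_j}{y_i-y_j}\frac{\partial f}{\partial y_i}=Lf-4(m-1)kf.$$
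By (ii), the polynomial $Df$ is a constant multiple of $f$ on an open set, hence everywhere.
\end{proof}

\begin{theorem}\label{coef}
For partitions $\kappa,\lambda$ of $k$ we have $\langle q_\kappa,C_\lambda\rangle=k!\,\delta_{\kappa\lambda}$. Consequently, an invariant function $F$ which is everywhere the sum of its Taylor series at $0$ satisfies
\begin{equation}\label{taylor}
F(Z)=\sum_{k=0}^\infty\sum_\kappa\big(q_\kappa(\partial)F\big)(0)\,\frac{C_\kappa(Z)}{k!},
\end{equation}
where the inner sum is over the partitions of $k$.
\end{theorem}

\begin{proof}
First, $\langle q_\kappa,C_\lambda\rangle=0$ unless $\kappa\preceq\lambda$. To see this, let $U=\diag(t,\ldots,t,1,\ldots,1)$ with $j$ entries $t\ge1$. If $0<X<I$, then $0<UXU<U^2$, so the $j$ largest eigenvalues of $UXU$ are at most $t^2$ and the others are at most $1$. Letting $t\to\infty$ and using (i), we see that $C_\lambda(UXU)$, a polynomial in $t$ and $X$, has degree at most $2(l_1+\cdots+l_j)$ in $t$. By (\ref{cov}), applying $q_\kappa(\partial)$ to it gives $t^{2(k_1+\cdots+k_j)}\langle q_\kappa,C_\lambda\rangle$. As $j$ is arbitrary, the claim follows.

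Second, $\theta_\lambda>\theta_\kappa$ if $\lambda\succ\kappa$. For the numbers $c_i=l_i+k_i+3-4i$ decrease strictly, and
$$\theta_\lambda-\theta_\kappa=\sum_i(l_i-k_i)c_i=\sum_{j<m}(c_j-c_{j+1})\sum_{i\le j}(l_i-k_i).$$

Now use downward induction on $\kappa$, assuming that $DC_\lambda=\theta_\lambda C_\lambda$ for all $\lambda\succ\kappa$. These $C_\lambda$ are orthogonal to $q_\kappa$, since $D$ is self-adjoint and the eigenvalues differ. With the first step, this gives $\langle q_\kappa,C_\lambda\rangle=0$ for all $\lambda\ne\kappa$. By (iii) and (\ref{exp}),
$$\langle q_\kappa,C_\kappa\rangle=\langle q_\kappa,(\tr X)^k\rangle=k!\,q_\kappa(I)=k!.$$
The eigenfunctions $q_\kappa$ and $C_\kappa$ are thus not orthogonal, so $DC_\kappa=\theta_\kappa C_\kappa$. This completes the induction.

In particular the $C_\kappa$ are linearly independent. There are as many of them as of the $M_\kappa$, so they form a basis of the invariant homogeneous polynomials of degree $k$. Expanding each homogeneous part of $F$ in this basis gives (\ref{taylor}).
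\end{proof}

\section{TWO SERIES FOR QUATERNION MATRIX}

Put $(a)_j=a(a+1)\cdots(a+j-1)$, $(a)_\kappa=\prod_{i=1}^m(a-2(i-1))_{k_i}$ and
$${_1F_1}(a;b;Z)=\sum_{k=0}^\infty\sum_\kappa\frac{(a)_\kappa}{(b)_\kappa}\frac{C_\kappa(Z)}{k!}.$$

\begin{theorem}\label{lower}
For real $a\ge p$ and $Z\in\Herm$,
$$\int_{0<X<I}\etr(XZ)|X|^{a-p}(dX)=\frac{\QG(a)\,\QG(p)}{\QG(a+p)}\;{_1F_1}(a;a+p;Z).$$
\end{theorem}

\begin{proof}
The left side is an invariant function of $Z$. It is the sum of its Taylor series, because the domain of integration is bounded. By (\ref{taylor}), (\ref{exp}) and Lemma \ref{gamma}, the coefficient of $C_\kappa(Z)/k!$ in it is
\[
\int_{0<X<I}q_{\kappa+a-p}(X)(dX)=\frac{\gamma(\kappa+a-p)\gamma(0)}{\gamma(\kappa+a)}
=\frac{(a)_\kappa\QG(a)\,\QG(p)}{(a+p)_\kappa\QG(a+p)}.\qedhere
\]
\end{proof}

The coefficients of the second series are given by the next lemma.

\begin{lemma}\label{parts}
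For a partition $\kappa$ of $k$ and an integer $r\ge0$,
$$J(r):=\frac1{\QG(r+p)}\int_{X>0}\etr(-X)\,\big(q_\kappa(\partial)|X|^r\big)(dX)=
\begin{cases}1,&r\ge k_1,\\0,&r<k_1.\end{cases}$$
\end{lemma}

\begin{proof}
Suppose first that $r\ge k$. If a polynomial $g$ vanishes on the boundary of the convex cone $X>0$, then integration by parts along the lines parallel to $E_\alpha$ gives
$$\int_{X>0}\etr(-X)\,\partial_\alpha g\,(dX)=\tr E_\alpha\int_{X>0}\etr(-X)\,g\,(dX).$$
There is no term at infinity, since $\etr(-X)$ decays exponentially in the cone. Every derivative of $|X|^r$ of order less than $k$ is divisible by $|X|$, and so vanishes on the boundary. We may therefore replace each $\partial_\alpha$ in $q_\kappa(\partial)$ by $\tr E_\alpha$. These numbers are the coordinates of $I$, so $J(r)=q_\kappa(I)=1$.

To reach the smaller values of $r$, let $b(r)$ be the value of $q_\kappa(\partial)|X|^r$ at $X=I$. By the chain rule it is a polynomial in $r$. Evaluating (\ref{cov}) at $I$ with $h(X)=|X|^r$, we get
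\begin{equation}\label{cay}
q_\kappa(\partial)|X|^r=b(r)\prod_{i=1}^mu_{ii}^{2(r-k_i)}\qquad\text{at }X=UU^H,
\end{equation}
for every upper triangular $U$. The left side is a polynomial in $X$, so it stays bounded as $u_{11}\to0$. If $r<k_1$, this forces $b(r)=0$, and $J(r)=0$.

If $r\ge k_1$, reverse the order of the rows and columns, which makes $U$ lower triangular. Then (\ref{cay}), (\ref{tri}) and (\ref{gam}) give
$$J(r)=b(r)\,\frac{\gamma(r-k_m,\ldots,r-k_1)}{\gamma(r,\ldots,r)}=\frac{b(r)}{\prod_{i=1}^m(r-k_i+2i-1)_{k_i}}.$$
The two polynomials in the last fraction agree at all integers $r\ge k$, so they are identical. The denominator is positive for $r\ge k_1$, and thus $J(r)=1$.
\end{proof}

\begin{theorem}\label{upper}
For an integer $r\ge0$ and $Z\in\Herm$,
$$\frac1{\QG(r+p)}\int_{X>0}\etr(-X)|X+Z|^r(dX)=\sum_{k=0}^{mr}\ \sum_{\kappa:\,k_1\le r}\frac{C_\kappa(Z)}{k!}.$$
\end{theorem}

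\begin{proof}
The left side is an invariant polynomial in $Z$. By (\ref{taylor}), the coefficient of $C_\kappa(Z)/k!$ in it is the number $J(r)$ of Lemma \ref{parts}. Finally, $k_1\le r$ implies $k\le mr$.
\end{proof}

\section{THE DISTRIBUTION OF EXTREME EIGENVALUES}

We can now prove the theorem of Li and Xue. As usual, an invariant function of $\Sigma^{-1}\Delta$ means that function of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$.

\begin{theorem}\label{main}
Let $W\sim\Q W_m(n,\Sigma)$ with $n\ge m$ and $\Sigma>0$, and let $\Delta\in\Herm$ be positive definite. Put $r=2n-2m+1$. Then
\begin{align*}
P(W<\Delta)&=\frac{2^{2mn}\QG(2m-1)}{\QG(2n+2m-1)}\frac{|\Delta|^{2n}}{|\Sigma|^{2n}}\;{_1F_1}(2n;2n+2m-1;-2\Sigma^{-1}\Delta),\\
P(W>\Delta)&=\etr(-2\Sigma^{-1}\Delta)\sum_{k=0}^{mr}\ \sum_{\kappa:\,k_1\le r}\frac{C_\kappa(2\Sigma^{-1}\Delta)}{k!}.
\end{align*}
\end{theorem}

\begin{proof}
Let $S$ be as in Lemma \ref{dens} and put $Z=2\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. The two events are $S<Z$ and $S>Z$, and $r+p=2n$. Substituting $S=Z^{1/2}XZ^{1/2}$ for the first and $S=X+Z$ for the second, we obtain
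\begin{align*}
P(S<Z)&=\frac{|Z|^{2n}}{\QG(2n)}\int_{0<X<I}\etr(-XZ)|X|^{r}(dX),\\
P(S>Z)&=\frac{\etr(-Z)}{\QG(2n)}\int_{X>0}\etr(-X)|X+Z|^r(dX).
\end{align*}
Since $|Z|=2^m|\Delta|/|\Sigma|$, the formulae follow from Theorem \ref{lower} with $a=2n$ and from Theorem \ref{upper}.
\end{proof}

\begin{corollary}
With $W$ and $r$ as in Theorem \ref{main}, the extreme eigenvalues of $W$ satisfy, for $x>0$,
\begin{align*}
P(\lambda_{\max}<x)&=\frac{\QG(2m-1)}{\QG(2n+2m-1)}\frac{(2x)^{2mn}}{|\Sigma|^{2n}}\;{_1F_1}(2n;2n+2m-1;-2x\Sigma^{-1}),\\
P(\lambda_{\min}>x)&=\etr(-2x\Sigma^{-1})\sum_{k=0}^{mr}\ \sum_{\kappa:\,k_1\le r}\frac{C_\kappa(2x\Sigma^{-1})}{k!}.
\end{align*}
\end{corollary}

\begin{proof}
This is the case $\Delta=xI$.
\end{proof}

The factor $2^{2mn}$ in the first formula is present in the theorem of \cite{lx}, but is missing from the corollary printed there.

\end{document}
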